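# An Exactly Unbiased AIC for ANOVA Models with Order Restrictions, and When It Exists

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study estimation of the Kullback–Leibler risk of a normal ANOVA model with a common unknown variance and restricted means. For the tree ordering, the known criterion $\mathrm{AIC_{TO}}$ has bias $O(N^{-1})$, provided that the candidate model contains the true model and $N-k\ge7$. Here $N$ is the sample size and $k$ is the dimension of the restriction. We construct an explicit criterion, UAIC, whose bias is zero. The true model is normal, its $p$ cluster means are arbitrary, and its variance may differ between known blocks of clusters. Among restrictions that are finite unions of closed convex sets, an unbiased estimator of the risk exists if and only if the restriction is convex, every block contains a replicated cluster, and $N-k\ge5$. The bound 5 becomes 4 for a proper restriction with $k=p$, and 3 if there is no restriction. Under these conditions UAIC is the uniformly minimum-variance unbiased estimator (UMVUE). For a convex restriction, a common true variance and $N-p\ge7$, its variance is at most $47N^4/(N-p-6)^3$.

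Key Words: Order restriction, Tree ordering, AIC, Misspecification, UMVUE, ANOVA.

## 1. Introduction

Prior knowledge about cluster means often takes the form of inequalities (Robertson *et al.*, 1988). A standard example is the tree ordering (TO), which says that no treatment mean is below the control mean. Such inequalities change the bias of the maximum log-likelihood, so the penalty of Akaike's (1973) criterion has to be reconsidered.

Anraku (1999) and Kuiper *et al.* (2011) used constant penalties computed at a least favourable mean. For the TO, Inatsu (2016, Theorem 3.2) obtained $\mathrm{AIC_{TO}}$, whose penalty is $2(\hat m+1)$, where $\hat m$ counts the distinct fitted means. Its bias is $O(N^{-1})$ if $N-k\ge7$ and the candidate model contains the true one. The simulations in that paper show a bias of almost 10 in absolute value at $N=12$, and a persistent bias when the ordering is false. For squared error risk, exact unbiasedness is available from the divergence of a convex projection (Meyer and Woodroofe, 2000; Kato, 2009; Inatsu, 2016, 2017). Hansen and Sokol (2014) described the bias of the divergence for non-convex sets. The Kullback–Leibler risk is harder, because the error of the restricted mean estimator is divided by a variance estimator that depends on it.

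More is known for linear restrictions. The corrected AIC (Sugiura, 1978; Hurvich and Tsai, 1989) is unbiased for a correct candidate model, and is then the UMVUE (Davies *et al.*, 2006). Sawa (1978) and Fujikoshi and Satoh (1997) gave asymptotic corrections for incorrect models. Wakaki and Yanagihara (2025) treat complete bias correction for variable selection in normal regression. We claim no novelty for the construction of an unbiased criterion when the restriction is linear and the true variance is common.

In this paper we remove the bias exactly for closed convex restrictions, without assuming that the candidate model is correct in its means or its variances. This needs one replicated cluster in each variance block and $N-k\ge5$, or slightly less when $k=p$. We prove that these conditions are necessary, and that convexity is also necessary among finite unions of closed convex sets. In the setting of Inatsu's theorem, the bias $O(N^{-1})$ becomes zero and the condition $N-k\ge7$ becomes $N-k\ge4$, which is best possible.

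Section 2 describes the models. Section 3 gives the criterion and the conditions for its existence. Section 4 bounds its variance and evaluates the bias of $\mathrm{AIC_{TO}}$. Section 5 contains numerical examples and Section 6 concludes. The longer proofs are in the Appendices.

## 2. ANOVA model with a restriction on the means

### 2.1. True and candidate models

There are $p$ clusters of sizes $N_1,\dots,N_p\ge1$, with $N=\sum_iN_i$. Fix a partition of $\{1,\dots,p\}$ into non-empty blocks $G_1,\dots,G_g$. In the true model the observations are independent and

$$Y_{ij}\sim N(\mu_{i,*},\tau_b),\qquad i\in G_b,\quad j=1,\dots,N_i. \tag{2.1}$$

The parameter $(\mu_*,\tau)$ ranges over $\mathcal P=\mathbb R^p\times(0,\infty)^g$. Thus $g=1$ gives a common variance, and $g=p$ gives arbitrary cluster variances.

In the candidate model the observations are independent and

$$Y_{ij}\sim N(\mu_i,\sigma^2),\qquad \mu\in\Theta,\quad\sigma^2>0. \tag{2.2}$$

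Throughout, $\Theta\subset\mathbb R^p$ is a non-empty finite union of closed convex sets, and $k$ is the dimension of its affine hull.

An *order restriction* is a set $\Theta=\{\mu:\mu_i\le\mu_j\text{ for all }(i,j)\in\mathcal E\}$. For the TO, the clusters are partitioned into $Q_1,\dots,Q_k$ with $k\ge2$, the means in $Q_s$ have a common value $\theta_s$, and $\theta_1\le\theta_s$ for all $s$. Inatsu (2016) treats the TO with $g=1$, and writes $k^*$ for $p$. Non-convex unions arise, for example, from an umbrella ordering with an unknown peak.

### 2.2. Notation and lemma

Let $\bar Y_i$ be the mean of cluster $i$. Put

$$p_b=\#G_b,\qquad M_b=\sum_{i\in G_b}N_i,\qquad \nu_b=M_b-p_b,\qquad\nu=N-p,$$

$$X_i=\sqrt{N_i}\,\bar Y_i,\qquad \xi_i=\sqrt{N_i}\,\mu_{i,*},\qquad S_b=\sum_{i\in G_b}\sum_j(Y_{ij}-\bar Y_i)^2,\qquad S=\sum_bS_b.$$

Write $x_{(b)}$ for the subvector of $x$ indexed by $G_b$. The variables $X_{(b)}\sim N(\xi_{(b)},\tau_bI)$ and $S_b\sim\tau_b\chi^2_{\nu_b}$, $1\le b\le g$, are mutually independent. Here $S_b=0$ if $\nu_b=0$.

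Let $C=\{(\sqrt{N_i}\mu_i)_i:\mu\in\Theta\}$, and let $\Pi(x)$ be a Borel choice of a point of $C$ nearest to $x$. Define

$$r(x)=x-\Pi(x),\qquad T_b(x)=\|r_{(b)}(x)\|^2,\qquad T=\sum_bT_b.$$

When $C$ is convex, define also

$$D_b(x)=\sum_{i\in G_b}\frac{\partial\Pi_i(x)}{\partial x_i},\qquad D=\sum_bD_b.$$

As statistics, these functions are evaluated at $X$. "Almost everywhere" (a.e.) refers to Lebesgue measure. The next lemma collects standard facts about projections.

**Lemma 2.1.**

(1) The function $\rho(x)=\{\|x\|^2-T(x)\}/2$ is convex, and every point of $C$ nearest to $x$ is a subgradient of $\rho$ at $x$. Hence $T$ is locally Lipschitz, and $\Pi=\nabla\rho$ and $\nabla T=2r$ a.e.

(2) Suppose that $C$ is convex. Then $\Pi$ and $r$ are 1-Lipschitz, $T$ is continuously differentiable, and $0\le D_b\le p_b$ a.e. Moreover, $D_b=p_b$ a.e. on $\{T_b=0\}$.

(3) For an order restriction, put $\hat\mu_i=\Pi_i(X)/\sqrt{N_i}$. Almost surely,

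$$D_b=\sum_{i\in G_b}\frac{N_i}{\sum_{j:\hat\mu_j=\hat\mu_i}N_j}.$$

In particular, $D$ is the number of distinct values among $\hat\mu_1,\dots,\hat\mu_p$. For the TO, this number is almost surely Inatsu's $\hat m=1+\#\{s:\hat\theta_s>\hat\theta_1\}$.

Appendix 1 contains the proof.

### 2.3. Maximum likelihood estimators

Put $W=S+T$. For $\mu\in\Theta$, the residual sum of squares is $S+\sum_i(X_i-\sqrt{N_i}\mu_i)^2$. So the maximum likelihood estimators in (2.2) and the maximum log-likelihood $\hat l$ are given by

$$\hat\mu_i=\frac{\Pi_i(X)}{\sqrt{N_i}},\qquad\hat\sigma^2=\frac WN,\qquad-2\hat l=N\log(2\pi\hat\sigma^2)+N.$$

By Lemma 2.1(1), $\hat\mu$ is almost surely unique.

## 3. Akaike information criterion for the candidate model

The following conditions will turn out to be necessary and sufficient for an unbiased criterion to exist.

(U1) $\Theta$ is convex.

(U2) $\nu_b\ge1$ for every $b$.

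(U3) $N-k\ge5$ if $k<p$; $\ N-k\ge4$ if $k=p$ and $\Theta\ne\mathbb R^p$; $\ N-k\ge3$ if $\Theta=\mathbb R^p$.

The risk is the expectation of $-2$ times the log-likelihood of an independent copy of the data, evaluated at $(\hat\mu,\hat\sigma^2)$:

$$R=\mathrm E\left[N\log(2\pi\hat\sigma^2)+N\sum_{b=1}^g\frac{M_b\tau_b+\|\xi_{(b)}-\Pi_{(b)}(X)\|^2}{W}\right]. \tag{3.1}$$

For the TO with $g=1$, this is the risk $R_1$ of Inatsu (2016). We put $R=\infty$ if $\mathrm P(W=0)>0$. The integrand is at least $c/W-c'$ for some constants $c,c'>0$. Therefore $R<\infty$ implies that $1/W$ and $\log W$ are integrable. A statistic $U$ is *unbiased on* a subset of $\mathcal P$ if it is integrable and $\mathrm E[U]=R$ at each point of that subset.

We first eliminate the unknown means from the integrand.

**Theorem 3.1.** Assume (U1) and (U3). For every $b$ and every true parameter,

$$\begin{aligned}
\mathrm E\left[\frac{M_b\tau_b+\|\xi_{(b)}-\Pi_{(b)}(X)\|^2}{W}\right]
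={}&\mathrm E\left[\frac{T_b}W\right]+\tau_b\,\mathrm E\left[\frac{\nu_b+2D_b}W+\frac{4T_b}{W^2}\right]\\
&+\tau_b^2\,\mathrm E\left[\frac{8T_b}{W^3}-\frac{2(p_b-D_b)}{W^2}\right].
\end{aligned} \tag{3.2}$$

Each of the five fractions on the right is integrable, and $R<\infty$.

The proof is in Appendix 2.

We next eliminate $\tau_b$ and $\tau_b^2$. Assume (U2) as well, and define

$$\lambda_b=\frac{S_b}W,\qquad t_b=\frac{T_b}W,\qquad A_{j,b}=\frac{\lambda_b}2\int_0^1\frac{u^{\nu_b/2-1}}{\{1-\lambda_b(1-u)\}^j}\,du\quad(j=1,2,3). \tag{3.3}$$

These integrals are finite when $T>0$, because then $\lambda_b<1$. Replacing $S_b$ by $uS_b$ changes $W$ into $W\{1-\lambda_b(1-u)\}$. Apply Lemma B of Appendix 2 to $S_b$, with the other variables held fixed. For every Borel function $\varphi\ge0$ this gives

$$\tau_b\,\mathrm E[\varphi(X)W^{-j}]=\mathrm E[\varphi(X)W^{1-j}A_{j,b}],\qquad j=1,2. \tag{3.4}$$

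If also $\varphi=0$ a.e. on $\{T=0\}$, it gives

$$\tau_b^2\,\mathrm E[\varphi(X)W^{-j}]=\tfrac12\mathrm E[\varphi(X)W^{2-j}(A_{j,b}-A_{j-1,b})],\qquad j=2,3. \tag{3.5}$$

Here and below $0\cdot\infty=0$, and the integrand on the right of (3.5) is zero on $\{T=0\}$. By Lemma 2.1(2), both $T_b$ and $p_b-D_b$ vanish a.e. on that set. Hence the right side of (3.2) is the expectation of

$$t_b+(\nu_b+2D_b)A_{1,b}+4t_bA_{2,b}+4t_b(A_{3,b}-A_{2,b})-(p_b-D_b)(A_{2,b}-A_{1,b}), \tag{3.6}$$

and each of these five terms is integrable. Collecting terms gives the criterion.

**Theorem 3.2.** Assume (U1)–(U3), and define

$$\mathrm{UAIC}:=N\log(2\pi\hat\sigma^2)+N\sum_{b=1}^g\Big\{t_b+(M_b+D_b)A_{1,b}-(p_b-D_b)A_{2,b}+4t_bA_{3,b}\Big\}. \tag{3.7}$$

Then

$$\mathrm E[\mathrm{UAIC}]=R\qquad\text{for every }(\mu_*,\tau)\in\mathcal P.$$

Moreover, UAIC is the UMVUE of $R$. More precisely, if $U$ is unbiased on a non-empty open subset of $\mathcal P$, then $\mathrm{Var}[\mathrm{UAIC}]\le\mathrm{Var}[U]\le\infty$ on that subset.

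**Proof.** Since $\nu_b+2D_b+(p_b-D_b)=M_b+D_b$, the expression in braces equals (3.6). Unbiasedness follows from (3.1) and (3.2).

The model (2.1) is an exponential family with natural statistic $(X,(\|X_{(b)}\|^2+S_b)_b)$. Its natural parameter $(\xi_{(b)}/\tau_b,-1/(2\tau_b))_b$ ranges over an open set whenever $(\mu_*,\tau)$ does. So $(X,S_1,\dots,S_g)$ is sufficient, and it is complete on every non-empty open subset of $\mathcal P$ (Lehmann and Casella, 1998). It follows that $\mathrm E[U\mid X,S_1,\dots,S_g]=\mathrm{UAIC}$ almost surely. Jensen's inequality gives the variance comparison. □

None of the three conditions can be weakened.

**Theorem 3.3.** Let $\Theta$ be a non-empty finite union of closed convex sets. If some statistic is unbiased for $R$ on a non-empty open subset of $\mathcal P$, then (U1), (U2) and (U3) hold.

The proof is in Appendix 3.

For a common true variance the criterion is shorter. In that case we omit the index $b$.

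**Corollary 3.1.** Let $g=1$, assume (U1)–(U3), and put $\lambda=S/W$. Almost surely, $\mathrm{UAIC}=-2\hat l+\hat B$, where

$$\hat B=\begin{cases}N\{(N+D)A_1-(N-D-4)A_2\},&T>0,\\[4pt] \dfrac{2N(p+1)}{N-p-2},&T=0.\end{cases} \tag{3.8}$$

The second case has positive probability only if $k=p$.

**Proof.** On $\{T=0\}$ we have $D=p$ almost surely and $A_1=1/(\nu-2)$, which gives the second line. If $T>0$, put $w=1-\lambda(1-u)$ and $a=\nu/2$. Then

$$\frac d{du}(u^aw^{-2})=(a-2)u^{a-1}w^{-2}+2(1-\lambda)u^{a-1}w^{-3}.$$

Integrating over $(0,1)$ and multiplying by $\lambda$ gives $\lambda=(\nu-4)A_2+4(1-\lambda)A_3$. Substitute this and $t=1-\lambda$ into (3.7). □

**Corollary 3.2.** Consider the TO with $g=1$.

(1) An estimator of $R$ that is unbiased for all true means and variances exists if and only if $N>p$ and $N-k\ge5$, where 5 is replaced by 4 if $k=p$. The UMVUE is $-2\hat l+\hat B$, with $D=\hat m$ in (3.8).

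(2) An estimator of $R$ that is unbiased whenever the candidate model contains the true model exists if and only if $N-k\ge4$. It is obtained by merging each $Q_s$ into one cluster and using (3.8) with $p=k$ and $D=\hat m$.

**Proof.** The set $\Theta$ is convex, has dimension $k$, and is not $\mathbb R^p$. So (1) follows from Theorems 3.2 and 3.3, Corollary 3.1 and Lemma 2.1(3).

If $\mu_*\in\Theta$, the merged data follow (2.1) with $k$ clusters, and merging changes neither the fitted model nor $R$. The set $\{\theta:\theta_1\le\theta_s\text{ for all }s\}$ has interior points in $\mathbb R^k$. Hence both theorems apply with $p=k$, which proves (2). □

**Remark 3.1.** Let $g=1$ and $\Theta\ne\mathbb R^p$. No penalty that depends only on the cluster means, such as a function of $\hat m$, makes $-2\hat l$ unbiased on a non-empty open set. By Theorem 3.3 and completeness, such a penalty would equal $\hat B$ almost surely. But given $X=x\notin C$, the variable $\lambda$ has a density on $(0,1)$, and $\hat B$ is an analytic function of $\lambda$. This function is not constant, since its derivative at zero is $2N(D+2)/\nu$.

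**Remark 3.2.** The proofs of Theorems 3.1–3.3 use only the canonical form of Subsection 2.2. With $g=1$, they therefore also cover normal linear regression with an $N\times p$ design of rank $p$ and coefficients restricted to $\Theta$.

## 4. Accuracy of the criteria

In this section $g=1$, $\Theta$ is convex, and $\nu=N-p\ge7$. Conditions (U1)–(U3) then hold. Both lines of (3.8) can be written as $\hat B=NF(D,\lambda)$, where

$$F(d,\lambda)=(d+2)(A_1+A_2)-(N-2)(A_2-A_1),\qquad(d,\lambda)\in[0,p]\times[0,1].$$

Expanding (3.3), with $(x)_m=x(x+1)\cdots(x+m-1)$, gives

$$A_j(\lambda)=\frac\lambda\nu\sum_{m\ge0}\frac{(j)_m}{(\nu/2+1)_m}\lambda^m. \tag{4.1}$$

Thus $A_1+A_2$ and $A_2-A_1$ are power series with non-negative coefficients. Directly from (3.3),

$$A_1(1)=\frac1{\nu-2},\qquad A_2(1)=A_1'(1)=\frac1{\nu-4},\qquad A_2'(1)=\frac2{\nu-6}-\frac1{\nu-4}. \tag{4.2}$$

Our first result holds uniformly in the restriction and in the true parameter.

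**Theorem 4.1.** Under the assumptions of this section, for every true parameter,

$$\mathrm E[(\mathrm{UAIC}-R)^2]\le\frac{47N^4}{(N-p-6)^3}.$$

If $\Theta$ is a cone, every estimator that is unbiased on $\mathcal P$ has variance at least $2N$ at $\mu_*=0$.

**Proof.** Write $S=\|e\|^2$, where $e\sim N_\nu(0,\tau I)$ is independent of $X$. The gradients with respect to $(x,e)$ satisfy

$$\|\nabla\log W\|^2=\frac4W,\qquad\|\nabla\lambda\|^2=\frac{4\lambda(1-\lambda)}W\le\frac1W.$$

Apply the Gaussian Poincaré inequality $\mathrm{Var}[f]\le\tau\mathrm E\|\nabla f\|^2$, first with $W+\varepsilon$ in place of $W$, and let $\varepsilon\downarrow0$. Since $\tau\mathrm E[1/W]\le1/(\nu-2)$,

$$\mathrm{Var}[\log W]\le\frac4{\nu-2},\qquad\mathrm{Var}[\lambda]\le\frac1{\nu-2}.$$

Bellec and Zhang (2021; Theorem 2.2 of the arXiv version) proved that, for Lipschitz $f:\mathbb R^p\to\mathbb R^p$ and standard normal $Z$,

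$$\mathrm{Var}[\operatorname{div}f(Z)]\le\mathrm E\operatorname{tr}\{(\nabla f(Z))^2\}+\mathrm E\|\nabla f(Z)Z\|^2.$$

For the 1-Lipschitz map $f(z)=\Pi(\xi+\sqrt\tau z)/\sqrt\tau$, this gives $\mathrm{Var}[D]\le2p$.

By (4.1) and (4.2),

$$|\partial_dF|\le\frac2{\nu-4},\qquad|\partial_\lambda F|\le\max\left\{\frac{2(p+2)}{\nu-6},\frac{4(N-2)}{(\nu-4)(\nu-6)}\right\}\le\frac{2N}{\nu-6}.$$

A variance is half the mean squared difference of two independent copies. Minkowski's inequality therefore gives

$$\sqrt{\mathrm{Var}[\mathrm{UAIC}]}\le\frac{2N}{\sqrt{\nu-2}}+\frac{2N\sqrt{2p}}{\nu-4}+\frac{2N^2}{(\nu-6)\sqrt{\nu-2}}\le\frac{(4+2\sqrt2)N^2}{(\nu-6)^{3/2}}.$$

Since $(4+2\sqrt2)^2<47$, the upper bound follows.

If $\Theta$ is a cone and $\mu_*=0$, scaling shows that $R=N\log\tau+\text{constant}$. The Fisher information for $\log\tau$ is $N/2$, so the Cramér–Rao bound is $2N$. □

For cones, the worst-case variance of UAIC thus has the optimal order $N$ as long as $p/N$ stays bounded away from 1.

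The exact formula also determines the bias of the penalty $2(D+1)$. Put $\mathrm{AIC}_D=-2\hat l+2(D+1)$. For the TO this is $\mathrm{AIC_{TO}}$.

**Theorem 4.2.** Under the assumptions of this section, the following hold.

(1) For fixed $p$, uniformly in $\Theta$, the cluster sizes and the true parameter,

$$\mathrm E[\mathrm{AIC}_D]-R=2\,\mathrm E[(1-\lambda)(D+1-\lambda)]+O(N^{-1}). \tag{4.3}$$

(2) For the TO with $k=p$,

$$\sup_{\mu_*\in\Theta}\big(R-\mathrm E[\mathrm{AIC_{TO}}]\big)\ge\frac{2(k+1)(k+2)}{N-k-2}.$$

**Proof.** By (4.1), the functions

$$A_1+A_2-\frac{2\lambda}\nu\qquad\text{and}\qquad A_2-A_1-\frac{2\lambda^2}{\nu(\nu+2)}$$

are non-negative and largest at $\lambda=1$. By (4.2), their values there are $O(\nu^{-2})$ and $O(\nu^{-3})$. Hence, uniformly,

$$\hat B=2(D+2)\lambda-2\lambda^2+O(N^{-1}). \tag{4.4}$$

Subtracting this from $2(D+1)$ and using Theorem 3.2 proves (1).

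For (2), fix $\tau$ and let $\theta_{s,*}-\theta_{1,*}\to\infty$ for every $s\ge2$. Then $\mathrm P(T=0)\to1$. Both penalties are bounded, so by (3.8) the difference $R-\mathrm E[\mathrm{AIC_{TO}}]$ tends to $2N(k+1)/(N-k-2)-2(k+1)$. This is the stated bound. □

**Remark 4.1.** The leading part of (4.4) is Sawa's (1978) penalty with $D$ in place of the number of regressors. If $\mu_*\in\Theta$, then $1-\lambda\le\|X-\xi\|^2/S$, whose mean is $p/(\nu-2)$. So (4.3) recovers Inatsu's order $O(N^{-1})$, and part (2) shows that this order is sharp.

For the TO with $k=p\ge7$ clusters of size two, the bound in (2) exceeds $N$. The worst-case mean squared error of $\mathrm{AIC_{TO}}$ is then at least $N^2$, even over correct models, while that of UAIC is $O(N)$.

## 5. Numerical examples

We evaluate our formulas in the design of Inatsu (2016, Section 5): the TO with $p=k=4$, equal cluster sizes and $\tau=1$. No new simulation is involved. Table 5.1 gives (3.8) for $N=12$, where the integrals are elementary.

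Table 5.1 Penalties for $N=12$ and $p=k=4$

| $\hat m$ | $\mathrm{AIC_{TO}}$ | UAIC, $\lambda=1/2$ | UAIC, $\lambda=3/4$ | UAIC, $\lambda\to1$ |
|---|---|---|---|---|
| 1 | 4 | 4.26 | 5.78 | 5 |
| 2 | 6 | 6.06 | 8.84 | 10 |
| 3 | 8 | 7.85 | 11.90 | 15 |

If $\hat m=4$, then $T=0$, and the penalties of $\mathrm{AIC_{TO}}$ and UAIC are 10 and 20. This is the usual outcome in Inatsu's Case 1, where the reported value of $R-\mathrm E[\mathrm{AIC_{TO}}]$ is 9.61.

In Inatsu's Case 4, the true mean $(2,1.4,0.8,0.2)$ violates the ordering. Its projection is $(1,1.4,1,1)$, so $\hat m\to2$ and $\lambda\to1/1.42$ in probability. By (4.3), the bias of $\mathrm{AIC_{TO}}$ tends to $1.358\ldots$. The simulated values reported for $N=200$, $1000$ and $10000$ are 1.33, 1.44 and 1.29. The bias of UAIC is zero in both cases.

## 6. Conclusion

For normal ANOVA models whose means are restricted to a finite union of closed convex sets, the Kullback–Leibler risk has an unbiased estimator exactly when (U1)–(U3) hold. The UMVUE is then UAIC, whether or not the candidate model is correct. For order restrictions, it is computed from the restricted fit, the within-cluster sums of squares and one-dimensional integrals. We have not treated non-normal errors, or candidate models with several unknown variances.

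## Appendix 1: Proof of Lemma 2.1

We use the following standard fact (Evans and Gariepy, 1992, Section 4.2).

(L) If $f_1,f_2$ belong to the Sobolev space $W^{1,1}_{\rm loc}$, then $\nabla f_1=\nabla f_2$ a.e. on $\{f_1=f_2\}$.

**Proof.** (1) We have $\rho(x)=\sup_{y\in C}(x'y-\|y\|^2/2)$, and the supremum is attained exactly at the nearest points. This gives convexity and the subgradient property. A finite convex function is locally Lipschitz and differentiable a.e., which gives the rest.

(2) A convex projection satisfies $\|\Pi(x)-\Pi(y)\|^2\le(x-y)'\{\Pi(x)-\Pi(y)\}$. Hence $\Pi$ and $r$ are 1-Lipschitz, and $0\le\partial_i\Pi_i\le1$ a.e. The weak gradient $2r$ of $T$ is continuous, so $T$ is continuously differentiable. Finally, (L) shows that the derivatives of $r_{(b)}$ vanish a.e. on $\{r_{(b)}=0\}$. So $D_b=p_b$ a.e. there.

(3) Partition the clusters into the level sets of $\hat\mu$. A small change of the common value on one level set preserves all the inequalities. By optimality, that value is therefore the $N_i$-weighted mean of the $\bar Y_i$ in the level set. On the set of $x$ giving a fixed partition, $\Pi$ thus agrees with a linear map whose $i$th diagonal entry is $N_i/\sum_{j:\hat\mu_j=\hat\mu_i}N_j$. There are finitely many partitions, so (L) gives the formula for $D_b$. Each level set contributes 1 to $D$.

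For the TO, each $\hat\theta_s$ that exceeds $\hat\theta_1$ equals the sample mean over $Q_s$. These sample means are almost surely distinct, so $D=\hat m$. □

## Appendix 2: Technical lemmas and proof of Theorem 3.1

From now on, $c$ denotes a positive constant that may depend on the model and the true parameter, and may change from line to line.

**Lemma A.** Under (U1) and (U3), $\mathrm E[W^{-1}]<\infty$ and $\mathrm E[1_{\{T>0\}}W^{-2}]<\infty$.

**Proof.** Let $0<t\le1$. We have $\mathrm P(S\le t)\le ct^{\nu/2}$.

Suppose $k<p$. Then $T$ is at least the squared distance from $X$ to the affine hull of $C$, so $\mathrm P(T\le t)\le ct^{(p-k)/2}$. By independence, $\mathrm P(W\le t)\le ct^{(N-k)/2}\le ct^{5/2}$. Hence $\mathrm E[W^{-2}]<\infty$.

Suppose $k=p$. Then $\nu\ge3$, so $\mathrm E[W^{-1}]\le\mathrm E[S^{-1}]<\infty$. If $C=\mathbb R^p$, then $T=0$ and we are done.

Otherwise $\nu\ge4$, and $C$ contains a closed ball with centre $x_0$ and radius $\delta>0$. If $T(x)\le\varepsilon^2$, write $x=\Pi(x)+\varepsilon v$ with $\|v\|\le1$. By convexity,

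$$x^\varepsilon:=x_0+\frac{x-x_0}{1+\varepsilon/\delta}=\frac{\Pi(x)+(\varepsilon/\delta)(x_0+\delta v)}{1+\varepsilon/\delta}\in C.$$

Therefore

$$\mathrm P(0<T\le\varepsilon^2)\le\mathrm P(X^\varepsilon\in C)-\mathrm P(X\in C)\le c\varepsilon.$$

The last step holds because $X^\varepsilon$ and $X$ are non-degenerate normal vectors whose means and covariances differ by $O(\varepsilon)$, so their total variation distance is $O(\varepsilon)$. It follows that $\mathrm P(T>0,\,W\le t)\le ct^{(\nu+1)/2}\le ct^{5/2}$, which suffices. □

The next lemma is an integrated form of the chi-squared identity of Efron and Morris (1976).

**Lemma B.** Let $V\sim\tau\chi^2_n$ with $n\ge1$, and let $f\ge0$ be a Borel function. For $m=1,2$,

$$\tau^m\mathrm E[f(V)]=\mathrm E\left[\left(\frac V2\right)^m\int_0^1u^{n/2-1}(1-u)^{m-1}f(uV)\,du\right].$$

**Proof.** Write the density of $V$ as $\kappa s^{n/2-1}e^{-s/(2\tau)}$. After the substitution $y=us$, Tonelli's theorem turns the right side into

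$$\kappa\int_0^\infty y^{n/2-1}f(y)\int_y^\infty2^{-m}(s-y)^{m-1}e^{-s/(2\tau)}\,ds\,dy.$$

The inner integral equals $\tau^me^{-y/(2\tau)}$. □

**Proof of Theorem 3.1.** Put $Z=X_{(b)}-\xi_{(b)}$, $q=p_b-D_b$, and $f=(W+\varepsilon)^{-1}$ with $\varepsilon>0$. All derivatives are taken with respect to $x_{(b)}$. By Lemma 2.1, $\nabla f=-2f^2r_{(b)}$ and, a.e.,

$$\operatorname{div}(fr_{(b)})=qf-2T_bf^2,\qquad\operatorname{div}(\nabla f)=8T_bf^3-2qf^2.$$

Stein's (1981) identity $\mathrm E[Z'\Phi]=\tau_b\mathrm E[\operatorname{div}\Phi]$ holds for locally Lipschitz vector fields $\Phi$ that have, together with their derivatives, at most polynomial growth. It applies to $fr_{(b)}$, $fZ$ and $\nabla f$. Using it twice for the quadratic term, as in Johnstone (1988), we obtain

$$\mathrm E[fZ'r_{(b)}]=\tau_b\mathrm E[qf-2T_bf^2],$$

$$\mathrm E[f\|Z\|^2]=\tau_b\mathrm E[p_bf+Z'\nabla f]=\tau_bp_b\mathrm E[f]+\tau_b^2\mathrm E[8T_bf^3-2qf^2].$$

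Now $\xi_{(b)}-\Pi_{(b)}=r_{(b)}-Z$ and $M_b+p_b-2q=\nu_b+2D_b$. These identities give (3.2) with $W+\varepsilon$ in place of $W$.

Let $\varepsilon\downarrow0$. The left side converges by monotone convergence. On the right, $T_b\le W$, and $T_b=q=0$ a.e. on $\{T=0\}$. So each fraction is bounded by a constant multiple of $1+W^{-1}+1_{\{T>0\}}W^{-2}$. Lemma A and dominated convergence give (3.2). Since $|\log W|\le W+W^{-1}$, we also have $R<\infty$. □

## Appendix 3: Proof of Theorem 3.3

We need a version of completeness for distributions. Let $\phi_\xi$ be the density of $N_p(\xi,\Sigma)$, where $\Sigma$ is fixed and positive definite.

**Lemma C.** Let $O\subset\mathbb R^p$ be an open ball. Let $f_\alpha$ be finitely many measurable functions, indexed by multi-indices $\alpha$, with $\int|f_\alpha|\phi_\xi\,dx<\infty$ for all $\xi\in O$. If

$$\sum_\alpha\partial_\xi^\alpha\int f_\alpha\phi_\xi\,dx=0\qquad(\xi\in O),$$

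then $\sum_\alpha\partial^\alpha f_\alpha=0$ as a distribution on $\mathbb R^p$.

**Proof.** Up to a non-vanishing entire factor, the integrals are Laplace transforms. They extend holomorphically to $O+i\mathbb R^p$ and may be differentiated under the integral sign. By the identity theorem,

$$\sum_\alpha(-1)^{|\alpha|}\int f_\alpha\,\partial_x^\alpha\psi\,dx=0 \tag{C.1}$$

holds for $\psi=\phi_\xi$ whenever $\xi\in O+i\mathbb R^p$. Fix $\xi_0\in O$ and take $\xi=\xi_0+i\Sigma\omega$. Then (C.1) holds for $\psi(x)=\phi_{\xi_0}(x)e^{i\omega'x}$, for every real $\omega$.

Every $\psi\in C_c^\infty$ has the form $\phi_{\xi_0}(x)\int e^{i\omega'x}a(\omega)\,d\omega$ with a Schwartz function $a$. Since $O$ is open, the product of $f_\alpha\phi_{\xi_0}$ with any polynomial is integrable. Fubini's theorem therefore gives (C.1) for this $\psi$. □

**Proof of Theorem 3.3.** Let $U$ be unbiased on an open box in $\mathcal P$. By sufficiency, we may assume that $U$ is a function of $(X,S_1,\dots,S_g)$. On this box $R<\infty$, so $1/W$ and $\log W$ are integrable.

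*Step 1: a differential equation.* Fix $\tau$ in the box, and put $v_i=\tau_b$ for $i\in G_b$. Define

$$h(t)=\mathrm E[(S+t)^{-1}],\qquad H(x)=h(T(x)).$$

On $(0,\infty)$ the function $h$ is smooth, with $h>0$ and $h'<0$. Since $\mathrm E[H(X)]=\mathrm E[1/W]<\infty$, the function $H$ is locally integrable. Also $TH\le1$, so $\|r\|H\le\sqrt H$. By (3.1),

$$\mathrm E\left[\frac UN-\log(2\pi\hat\sigma^2)\right]=\mathrm E\left[\Big\{\sum_bM_b\tau_b+T+\|X-\xi\|^2-2(X-\xi)'r\Big\}H(X)\right].$$

With $\Sigma=\operatorname{diag}(v_i)$, we have

$$(x_i-\xi_i)\phi_\xi=v_i\partial_{\xi_i}\phi_\xi,\qquad(x_i-\xi_i)^2\phi_\xi=v_i\phi_\xi+v_i^2\partial_{\xi_i}^2\phi_\xi.$$

Lemma C now gives, in the sense of distributions,

$$\sum_iv_i^2\,\partial_i^2H-2\sum_iv_i\,\partial_i(r_iH)=J, \tag{C.2}$$

where $J$ is the locally integrable function

$$J(x)=\mathrm E\left[\frac UN-\log(2\pi\hat\sigma^2)\,\Big|\,X=x\right]-\Big\{\sum_b(M_b+p_b)\tau_b+T(x)\Big\}H(x).$$

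*Step 2: (U1) holds.* As in Hansen and Sokol (2014), we use the distributional Hessian of the convex function $\rho$. It is a positive semidefinite matrix of Radon measures (Evans and Gariepy, 1992, Section 6.3).

On the open set $\Omega=\mathbb R^p\setminus C$, the function $H$ is locally Lipschitz and $\partial_iH=2h'(T)r_i$. So on $\Omega$ equation (C.2) reads

$$-2\sum_i\partial_i(w_ir_i)=J,\qquad w_i=v_ih(T)-v_i^2h'(T).$$

Each $w_i$ is strictly positive and locally Lipschitz on $\Omega$. Since $r_i=x_i-\partial_i\rho$, the product rule gives

$$\partial_i(w_ir_i)=r_i\partial_iw_i+w_i-w_i\,\partial_i^2\rho.$$

The first two terms are locally bounded functions. Hence the measure $\sum_iw_i\partial_i^2\rho$ is absolutely continuous on $\Omega$. Its summands are non-negative, so each $\partial_i^2\rho$ is absolutely continuous there. The same holds for the mixed derivatives, because $|\partial_i\partial_j\rho|\le(\partial_i^2\rho+\partial_j^2\rho)/2$ as measures. Thus $\Pi=\nabla\rho\in W^{1,1}_{\rm loc}(\Omega)$.

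At each point, $\Pi$ equals the projection onto one of the finitely many convex pieces of $C$. These projections are 1-Lipschitz, so by (L) the weak derivative of $\Pi$ is bounded on $\Omega$. Consequently $\nabla\rho$ has a continuous version on $\Omega$, and $\rho$ is continuously differentiable there. By Lemma 2.1(1), every point of $\mathbb R^p$ has exactly one nearest point in $C$. Motzkin's theorem states that a closed set with this property is convex (Schneider, 2014, Section 1.2). This proves (U1).

*Step 3: (U3) holds.* If $C=\mathbb R^p$, then $W=S$, and $\mathrm E[1/S]<\infty$ forces $\nu\ge3$. Now let $C\ne\mathbb R^p$, and put $m=\max(p-k,1)$. Condition (U3) says that $\nu+m\ge5$. Suppose instead that $\nu+m\le4$.

The Lipschitz functions $r_ih(T+\varepsilon)$ converge to $r_iH$ in $L^1_{\rm loc}$ as $\varepsilon\downarrow0$. Their gradients converge a.e., and they are bounded in norm by

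$$h(T+\varepsilon)+2T|h'(T+\varepsilon)|\le3H.$$

So $r_iH\in W^{1,1}_{\rm loc}$, and (C.2) gives

$$\sum_iv_i^2\partial_i^2H=J_1\qquad\text{for some }J_1\in L^1_{\rm loc}. \tag{C.3}$$

This implies $H\in W^{1,1}_{\rm loc}$. Indeed, after rescaling the coordinates, Weyl's lemma shows that $H$ is locally the sum of a harmonic function and the Newtonian potential of an integrable function with compact support.

Both $\nabla H$ and $J_1$ vanish a.e. on $C$, because $H$ is constant on the interior of $C$ and the boundary of a convex set is null.

Put $d=\sqrt T$ and $\eta_\varepsilon=\max(1-d/\varepsilon,0)$ for $0<\varepsilon\le1$. Let $\chi\in C_c^\infty$ be non-negative and equal to 1 on a ball $B$ to be chosen below. Testing (C.3) against the Lipschitz function $\chi\eta_\varepsilon$ gives

$$K_\varepsilon:=\int\chi\,(\nabla\eta_\varepsilon)'\Sigma^2\nabla H\,dx=-\int\eta_\varepsilon\big\{\chi J_1+(\nabla\chi)'\Sigma^2\nabla H\big\}\,dx.$$

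As $\varepsilon\downarrow0$, we have $\eta_\varepsilon\to1_C$ boundedly. Hence $K_\varepsilon\to0$.

We show that $K_\varepsilon$ is nevertheless bounded away from zero. For $0<t\le1$,

$$|h'(t)|=\mathrm E[(S+t)^{-2}]\ge\frac{\mathrm P(S\le t)}{4t^2}\ge ct^{\nu/2-2}.$$

The integrand of $K_\varepsilon$ vanishes a.e. outside $E_\varepsilon=\{0<d<\varepsilon\}$. On $E_\varepsilon$, since $\nu\le3$,

$$(\nabla\eta_\varepsilon)'\Sigma^2\nabla H=\frac{2|h'(d^2)|\,r'\Sigma^2r}{\varepsilon d}\ge\frac{c\,d^{\nu-3}}\varepsilon\ge c\varepsilon^{\nu-4}.$$

For a suitable fixed ball $B$, the volume of $E_\varepsilon\cap B$ is at least $c\varepsilon^m$. There are two cases.

- If $k<p$, consider the points $y+z$, where $y$ lies in a fixed bounded subset of $C$ of positive $k$-dimensional measure, $z$ is orthogonal to the affine hull of $C$, and $0<\|z\|<\varepsilon$. They lie in $E_\varepsilon$ and fill a volume $c\varepsilon^{p-k}$.
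- If $k=p$, choose balls of the same radius $\delta$ about points $x_0$ and $x_1$, the first inside $C$ and the second disjoint from $C$. Let $z\perp x_1-x_0$ with $\|z\|<\delta$. The ray from $x_0+z$ through $x_1+z$ has a last point in $C$, which comes before $x_1+z$. The open segment of length $\varepsilon$ following that point lies in $E_\varepsilon$. Fubini's theorem gives volume at least $c\varepsilon$.

Thus $K_\varepsilon\ge c\varepsilon^{\nu+m-4}\ge c$, a contradiction. This proves (U3).

*Step 4: (U2) holds.* Theorem 3.1 is now available, since it does not require (U2). Suppose that $\nu_b=0$ for some $b$, so that $S_b=0$. Fix the parameters of all the other blocks. Substitute (3.2), for every block, into the equation $(R-\mathrm E[U])/N=0$, and integrate out every variable except $X_{(b)}$. This gives

$$\mathrm E\big[f_0(X_{(b)})+\tau_bf_1(X_{(b)})+\tau_b^2f_2(X_{(b)})\big]=0$$

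for $(\xi_{(b)},\tau_b)$ in an open box. The functions $f_0,f_1,f_2$ are integrable and do not depend on $(\xi_{(b)},\tau_b)$, and

$$f_1(X_{(b)})=\mathrm E\left[\frac{2D_b}W+\frac{4T_b}{W^2}\,\Big|\,X_{(b)}\right].$$

For each fixed $\tau_b$, completeness of the normal location family gives $f_0+\tau_bf_1+\tau_b^2f_2=0$ a.e. Using three different values of $\tau_b$, we conclude that $f_1=0$ a.e.

However, Lemma 2.1(2) gives $D_b\ge0$ a.e., and $D_b=p_b\ge1$ a.e. on $\{T_b=0\}$. So $2D_b/W+4T_b/W^2>0$ almost surely, and $\mathrm E[f_1(X_{(b)})]>0$. This contradiction proves (U2). □
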